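\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A short proof of the vertex theorem for latent independent weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The latent independent weight of a random binary string is the largest weight that a product of Bernoulli distributions can carry in a mixture representation of its law. Pearson and Lladser compute it by maximizing a function over certain unbounded polyhedra, and their main theorem says that only vertices can be maximizers. We prove this theorem in a few lines from the inequality $e^s>1+s$, $s\ne0$. The proof uses no derivatives, faces, compactness or case distinctions, and it cites no result. The same lines show that the maximum exists.
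\end{abstract}

\maketitle

\section{Introduction}

Consider the following distribution on $\{0,1\}^2$, which models the infection status of two patients in~\cite[Section 4]{PL}:
\[P(0,0)=\frac{20}{27},\qquad P(0,1)=P(1,0)=\frac1{27},\qquad P(1,1)=\frac5{27}.\]
The two coordinates are strongly correlated. Even so, writing $Be(p)$ for the Bernoulli distribution with mean $p$, we have
\begin{equation}
\label{eq:example}
P=\frac{49}{60}\cdot Be(1/21)\otimes Be(1/21)+\frac{11}{60}\cdot\delta_{(1,1)}.
\end{equation}
No product distribution can be given a weight above $49/60$. Notice that the first term uses up all the probability of three outcomes, and that three is also its number of parameters, counting the weight.

This suggests a question: \textit{must a heaviest independent component always exhaust enough outcomes to be determined by them?} For strictly positive distributions on $\{0,1\}^d$, Pearson and Lladser~\cite[Theorem 1]{PL} showed that it must. In logarithmic coordinates the candidates form polyhedra, and the weight can be maximal only at a vertex.

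In this note we give a shorter proof. It rests on one observation: once expanded, the weight is a sum of exponentials \emph{of the same linear forms that define the polyhedron}. From a point that is not a vertex one can move along some line without loosening any tight constraint. Because of the observation, a single choice of direction on that line guarantees both that the weight increases and that a new constraint is met. The whole proof is Section~\ref{sec:proof}.

\subsection{Related Work}

Latent weights for general classes of models are studied in~\cite{PLcont}. One minus the latent weight is the mixture index of fit of Rudas, Clogg and Lindsay~\cite{RCL}, whose computation was treated as a nonlinear program by Xi and Lindsay~\cite{XL}. The polyhedra and coordinates used below are those of~\cite{PL}.

The proof in~\cite{PL} partitions the polyhedron into the relative interiors of its faces, and computes the gradient and the Hessian of the objective. It then treats two cases, according to whether the gradient is orthogonal to the face. The existence of a maximizer is argued there on the closed cube of Bernoulli parameters, whereas the logarithmic coordinates cover only the open cube.

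We know of no later proof in print. The shortest alternative we know is the textbook one, which starts from the strict convexity of the objective, a property noted in~\cite[Section 3]{PL}. It has three parts. One verifies strict convexity, so that maximizers are extreme points. One identifies extreme points with vertices. Finally, as the domain is unbounded, one needs a separate argument that a maximizer exists. For instance, a convex function that is bounded above on a non-empty polyhedron containing no line attains its supremum at an extreme point~\cite[Corollary 32.3.4]{Roc}; see also~\cite{HH}.

Here one step replaces all three parts. Its ingredients are classical. Sliding to the next constraint is the usual way to show that linear programs have optimal vertices~\cite[Section 2.6]{BT}, and $e^s>1+s$ is the convexity of the exponential in its most elementary form. Our contribution is only to combine them through the observation above. This removes even the cases that the argument for linear programs must treat separately, namely a flat direction and a ray that never leaves the polyhedron.

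\section{Latent Independent Weights}

Throughout, $d\ge1$ and $P$ is a probability distribution on $\{0,1\}^d$ with $P>0$, that is, every outcome has positive probability. The \emph{weight} of a product distribution $Q=\mu_1\otimes\cdots\otimes\mu_d$ on $\{0,1\}^d$ is the largest $\lambda$ for which $P\ge\lambda\cdot Q$, namely
\[w(Q):=\min_{\nu:\,Q(\nu)>0}\frac{P(\nu)}{Q(\nu)}.\]
The \emph{latent independent weight} of $P$ is $\lambda(P):=\sup_Q w(Q)$.

Fix $\omega\in\{0,1\}^d$. For each $\nu\in\{0,1\}^d$, let $a_\nu\in\{0,1\}^d$ be the indicator vector of the set $\{i:\nu_i\ne\omega_i\}$, and let $b_\nu:=\ln\big(P(\nu)/P(\omega)\big)$. The polyhedron and the objective function of~\cite{PL} are
\[\mathcal Q_\omega:=\{y\in\mathbb R^d\mid a_\nu\cdot y\le b_\nu\text{ for all }\nu\},\qquad f_\omega(y):=\prod_{i=1}^d(1+e^{y_i}).\]
(The constraint for $\nu=\omega$ reads $0\le0$ and is kept for convenience.) The polyhedron is non-empty, as it contains $(-M,\ldots,-M)$ for large $M$.

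We call $\nu$ \emph{tight} at $y$ if $a_\nu\cdot y=b_\nu$. A point $y\in\mathcal Q_\omega$ is a \emph{vertex} if the vectors $a_\nu$ with $\nu$ tight at $y$ span $\mathbb R^d$. In other words, as in~\cite{PL}, $y$ solves an invertible $d\times d$ subsystem of the equations $a_\nu\cdot y=b_\nu$. In particular, there are finitely many vertices.

\subsection{Polyhedral Formulation}

We first recall how $\mathcal Q_\omega$ and $f_\omega$ relate to $\lambda(P)$. This explains the meaning of the theorem but is not used in its proof. Say that $Q$ is \emph{anchored} at $\omega$ if the minimum defining $w(Q)$ is attained at $\omega$. The first assertion below is the change of variables of~\cite{PL}. The second deals with the boundary of the cube.

\begin{lemma}
\label{lem:coords}
The formula $Q_y(\nu):=e^{a_\nu\cdot y}/f_\omega(y)$ defines a bijection from $\mathcal Q_\omega$ onto the strictly positive product distributions anchored at $\omega$, and $w(Q_y)=P(\omega)f_\omega(y)$. Any other product distribution anchored at $\omega$ has strictly smaller weight than some $Q_y$ with $y\in\mathcal Q_\omega$.
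\end{lemma}

\begin{proof}
Product distributions with $Q(\omega)>0$ are parameterized bijectively by the odds $x_i:=\mu_i(1-\omega_i)/\mu_i(\omega_i)\in[0,\infty)$, and $1/Q(\omega)=\prod_i(1+x_i)$. Such a $Q$ is anchored at $\omega$ exactly when
\begin{equation}
\label{eq:odds}
\frac{Q(\nu)}{Q(\omega)}=\prod_{i:\,\nu_i\ne\omega_i}x_i\le\frac{P(\nu)}{P(\omega)}\quad\text{for all }\nu,
\end{equation}
and then $w(Q)=P(\omega)\prod_i(1+x_i)$. Setting $y_i=\ln x_i$ gives the first assertion. If some of the $x_i$ vanish, replace them all by $\epsilon>0$. Each product in~(\ref{eq:odds}) is unchanged or tends to $0$ with $\epsilon$. Since $P>0$, the inequalities still hold for small $\epsilon$, and the weight has strictly increased.
\end{proof}

\subsection{Climbing to a Vertex}
\label{sec:proof}

Each vector in $\{0,1\}^d$ occurs exactly once among the $a_\nu$. Multiplying out the product therefore gives
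\[f_\omega(y)=\sum_\nu e^{a_\nu\cdot y}.\]

\begin{lemma}
\label{lem:step}
If $y\in\mathcal Q_\omega$ is not a vertex, then some $z\in\mathcal Q_\omega$ has more tight constraints than $y$ and satisfies $f_\omega(z)>f_\omega(y)$.
\end{lemma}

\begin{proof}
Choose $v\ne0$ such that $s_\nu:=a_\nu\cdot v$ vanishes for every $\nu$ tight at $y$. Replacing $v$ by $-v$ if necessary, assume that
\begin{equation}
\label{eq:sign}
\sum_\nu e^{a_\nu\cdot y}\,s_\nu\ge0.
\end{equation}
The $s_\nu$ include the coordinates of $v$, so they are not all zero, and by~(\ref{eq:sign}) one of them is positive. Put
\[z:=y+tv,\qquad\text{where }\ t:=\min_{\nu:\,s_\nu>0}\frac{b_\nu-a_\nu\cdot y}{s_\nu}>0.\]
Then $z$ lies in $\mathcal Q_\omega$, keeps the tight constraints of $y$, and gains any $\nu$ that attains the minimum. Since $e^s\ge1+s$, with equality only at $s=0$, inequality~(\ref{eq:sign}) also gives
\[f_\omega(z)=\sum_\nu e^{a_\nu\cdot y}\,e^{ts_\nu}>\sum_\nu e^{a_\nu\cdot y}\,(1+ts_\nu)\ge f_\omega(y).\qedhere\]
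\end{proof}

This yields the theorem of Pearson and Lladser, together with the existence of the maximum.

\begin{theorem}
\label{thm:main}
Let $P>0$ and $\omega\in\{0,1\}^d$. Then $f_\omega$ attains its maximum over $\mathcal Q_\omega$, and every maximizer is a vertex of $\mathcal Q_\omega$.
\end{theorem}

\begin{proof}
There are finitely many constraints, so repeated use of Lemma~\ref{lem:step} leads from any non-vertex to a vertex with a strictly larger value. Hence the best of the finitely many vertices is a maximizer, and no other kind of point is.
\end{proof}

\section{Consequences for Computing $\lambda(P)$}

The exact algorithm of~\cite{PL} enumerates vertices. The formula behind it now follows, with degenerate Bernoulli distributions accounted for, and so does the answer to our opening question.

\begin{corollary}
\label{cor:lambda}
If $P>0$ then
\[\lambda(P)=\max\big\{P(\omega)f_\omega(y)\mid \omega\in\{0,1\}^d,\ y\text{ a vertex of }\mathcal Q_\omega\big\}.\]
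Moreover, each product distribution $Q$ of weight $\lambda(P)$ is strictly positive, and $P-\lambda(P)\cdot Q$ vanishes at $d+1$ affinely independent outcomes.
\end{corollary}

\begin{proof}
Every product distribution is anchored at some $\omega$. By Lemma~\ref{lem:coords} and Theorem~\ref{thm:main}, it either equals $Q_y$ for a vertex $y$ of $\mathcal Q_\omega$, or has strictly smaller weight than such a $Q_y$. This proves the formula and the positivity.

Next, $w(Q_y)\,Q_y(\nu)=P(\omega)\,e^{a_\nu\cdot y}$ equals $P(\nu)$ exactly when $\nu$ is tight at $y$. At a vertex this holds for $\omega$, and for $d$ outcomes $\nu$ whose vectors $a_\nu$ are linearly independent. Since $a_\nu(i)=(1-2\omega_i)(\nu_i-\omega_i)$, the corresponding differences $\nu-\omega$ are linearly independent too.
\end{proof}

The proof of Lemma~\ref{lem:step} is also a rounding procedure. A newly tight $a_\nu$ is not orthogonal to $v$, so it lies outside the span of the previously tight vectors. Any feasible non-vertex, such as the output of a numerical solver, is thus carried to a strictly better vertex in at most $d$ steps. That vertex need not be optimal, as we see next.

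\section{A Worked Example}

Return to the distribution in the Introduction, and take $\omega=(0,1)$. The polyhedron $\mathcal Q_\omega$ is given by
\[y_1\le\ln5,\qquad y_2\le\ln20,\qquad y_1+y_2\le0.\]
Start at $y=(0,0)$, which represents the uniform distribution and has weight $4/27$. Of these three constraints only the last is tight, so we may take $v=\pm(1,-1)$. The sum in~(\ref{eq:sign}) is zero. This is the situation for which~\cite{PL} needs the Hessian; for us it only means that both signs are allowed. One sign leads to $(\ln5,-\ln5)$, of weight $4/15$, and the other to $(-\ln20,\ln20)$, of weight $49/60$. There are no other vertices, because $(\ln5,\ln20)$ is infeasible.

The case $\omega=(1,0)$ is symmetric. For $\omega=(0,0)$ the only vertex is $(-\ln20,-\ln20)$, of weight $49/60$, and for $\omega=(1,1)$ it is $(-\ln5,-\ln5)$, of weight $4/15$. By Corollary~\ref{cor:lambda}, $\lambda(P)=49/60$. This shows that~(\ref{eq:example}) is optimal, and agrees with the value $0.817$ reported in~\cite{PL}.

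\end{document}
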